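\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Engy}{\mathcal{E}}
\newcommand{\diff}{\,{\rm d}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\cst}{{\rm const}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{The Dual Method for Gromov--Wasserstein Can Need\\ $\Omega(\delta^{-2})$ Iterations in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual method for quadratic matching alternates between transport problems and updates of a registration variable, and reaches tolerance $\delta$ within $O(\delta^{-2})$ outer iterations.
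For shapes, this variable is bounded and has few entries, so one may hope for a better rate.
We show that the rate is attained by balanced Gromov--Wasserstein (GW) problems between point clouds in the unit ball of $\R^3$, with squared Euclidean costs, the usual concave factorization and the default initialization.
The example tolerates inexact transport solves and entropic regularization $\varepsilon\le\delta^a$, for any fixed $a>1/2$.
In the plane, every exponent below $2$ is attained when $\varepsilon\le\delta$.
The example in $\R^3$ has three registration parameters, and this is the minimum: bounded runs stop after $O(\delta^{-1})$ iterations with one parameter and $O(\delta^{-2}/\log(1/\delta))$ with two.
For concave balanced problems with $D$ parameters, bounded features, boundedly many target points and $\varepsilon=\delta^a$, $0<a\le1$, the worst-case exponent is exactly $\min\{2,1+a(D-1)\}$.
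Finally, we construct an unregularized GW problem in $\R^3$ whose energy is not constant on a connected set of critical plans.
\end{abstract}

\section{Introduction}

Gromov--Wasserstein (GW) compares two shapes through the coupling that least distorts their pairwise distances \cite{memoli}.
The global problem is NP-hard in general \cite{breitung}, and most solvers look for a critical plan instead.
For squared Euclidean costs, duality replaces the unknown plan by a small matrix $\Gamma$ that registers one shape onto the other \cite{zhang,rioux,hfv}.
Houry, Genans, Feydy and Vialard \cite{source} extend this viewpoint to regularized quadratic matching.
They prove that their outer loop stops after $O(\delta^{-2})$ updates of $\Gamma$, where $\delta$ is the tolerance on the size of an update.
This factor enters each of their end-to-end estimates.
Related dual schemes are analyzed in \cite{rmpg,mrp}.

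For three-dimensional shapes, $\Gamma$ has nine entries and stays in a fixed ball.
A run of $\delta^{-2}$ updates would then trace a descent path of length at least $1/\delta$, folded into a bounded region of fixed dimension.
The lower bounds that we know of do not say whether this can happen.
The exponent $2$ is sharp for steepest descent \cite{cgt} and for the difference-of-convex algorithm \cite{gratton}, but the examples are one-dimensional and their iterates escape to infinity.
The oracle bounds of \cite{carmon} use a dimension that grows with $1/\delta$, and the bounds of \cite{arthur} for iterative closest points count iterations in terms of the number of points.
None of these examples is a GW problem.

\paragraph{Contribution.}
We prove that the outer loop can need $\Omega(\delta^{-2})$ iterations on balanced GW problems in the unit ball of $\R^3$, and $\Omega(\delta^{-2+\eta})$ in the plane for every $\eta>0$.
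Both results concern squared Euclidean costs with the concave factorization recalled below, and allow a polynomially small entropic term (Theorem~\ref{thm:lower}).
The proof shows that any function with a small Fourier norm is locally the dual objective of a GW problem, and then builds a very long valley with small Fourier norm.
A limit of these examples violates the conclusion of Sard's theorem (Theorem~\ref{thm:sard}).
We also identify three cases where the rate of \cite{source} improves for bounded runs: one parameter, two parameters, and concave problems with few target points and enough entropy (Theorem~\ref{thm:upper}).
In each case our upper and lower exponents agree.

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the Frobenius or Hilbert norm, $e_1$ for the first basis vector and $W_1$ for the Wasserstein distance of order one.
The set of couplings of $\alpha$ and $\beta$ is $\Pi(\alpha,\beta)$, and $\iota$ denotes a convex indicator.
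For a continuous feature map $B$ we set $B[\pi]=\int B(x,y)\diff\pi(x,y)$.
A measure is \emph{normalized} if it is a probability measure with mean zero, supported in the closed unit ball.
For a real Schwartz function $F(z)=\int\widehat F(\xi)e^{i\scal{\xi,z}}\diff\xi$ on $\R^d$, we define
\[
 [F]_k:=\int(1+|\xi|)^k\,|\widehat F(\xi)|\diff\xi .
\]
This norm is invariant under translations and bounds all derivatives of $F$ up to order $k$.

\section{The Outer Loop in Fixed Dimension}
\label{sec:outer}

Regularized quadratic matching minimizes $\frac12\norm{A[\pi]}^2-\frac12\norm{B[\pi]}^2+\Reg(\pi)$ over positive measures $\pi$ on a product of compact spaces, where $\Reg$ is convex.
As in \cite{source}, we assume that the infimum is finite and set
\[
 Q_\Gamma(\pi):=\tfrac12\norm{A[\pi]}^2-\scal{\Gamma,B[\pi]}+\Reg(\pi),\qquad
 \Psi(\Gamma):=-\inf_\pi Q_\Gamma(\pi),\qquad
 \Lambda(\Gamma):=\tfrac12\norm\Gamma^2-\Psi(\Gamma).
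\]
The function $\Psi$ is finite and convex. We call $\Lambda$ the \emph{landscape} of the problem.

\begin{definition}[Runs and critical plans]
A $\delta$-run is a sequence satisfying
\[
 Q_{\Gamma_t}(\widehat\pi_t)\le\inf Q_{\Gamma_t}+\delta^2/4,\qquad \Gamma_{t+1}=B[\widehat\pi_t],
\]
stopped at the first index $T$ such that $\norm{\Gamma_{T+1}-\Gamma_T}\le\delta$.
A plan $\widehat\pi$ is $\delta$-critical if, for $\Gamma=B[\widehat\pi]$ and all $\pi$,
\begin{equation}\label{eq:critical}
 Q_\Gamma(\widehat\pi)\le Q_\Gamma(\pi)+\delta\norm{B[\pi]-\Gamma}+\delta^2/4 .
\end{equation}
It is critical if this holds with $\delta=0$.
\end{definition}

It is shown in \cite{source} that every execution of their Algorithm~1 whose inner loops terminate is a $\delta$-run, that $T=O(\delta^{-2})$, and that $\widehat\pi_T$ is $\delta$-critical.
Our statements cover all $\delta$-runs, so they do not depend on the inner solver.

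\paragraph{The Euclidean case.}
Let $\alpha$ and $\beta$ be normalized measures on $\R^d$ and $\R^{d'}$.
On $\Pi(\alpha,\beta)$, the GW energy expands as
\[
 \Engy(\pi):=\frac12\iint\bigl(|x-x'|^2-|y-y'|^2\bigr)^2\diff\pi\diff\pi
 =\cst-2\int|x|^2|y|^2\diff\pi-4\Bigl\Vert\int xy^\top\diff\pi\Bigr\Vert^2 .
\]
This is the concave factorization of \cite{zhang,rioux}, which is also the one given for the balanced case in \cite{source}.
With an entropic parameter $\varepsilon\ge0$, it corresponds to
\begin{equation}\label{eq:gw}
 A=0,\qquad B(x,y)=\sqrt8\,xy^\top,\qquad
 \Reg(\pi)=\iota_{\Pi(\alpha,\beta)}(\pi)-2\int|x|^2|y|^2\diff\pi+\varepsilon\,\KL(\pi\Vert\alpha\otimes\beta).
\end{equation}
Each iteration solves the transport problem obtained by linearizing $\Engy$, as in the classical solver of \cite{peyre}.
The default initialization is $\Gamma_0=B[\alpha\otimes\beta]=0$, and all iterates satisfy $\norm{\Gamma_t}\le\sqrt8$.
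Our examples are built around a single target,
\[
 \beta_\star:=\tfrac34\,\delta_{e_1/4}+\tfrac14\,\delta_{-3e_1/4}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$, $d'\ge1$, $a\in(0,1]$ and $\eta>0$, and set
\[
 \nu:=\min\{2,\;1+a(d-1)-\eta\}.
\]
There are $c,\delta_0>0$ such that, for all $0<\delta\le\delta_0$ and $0\le\varepsilon\le\delta^a$, some normalized measure $\alpha_\star$ on $\R^d$ has the following property.
Let $\alpha,\beta$ be any normalized measures with $W_1(\alpha,\alpha_\star)\le\delta^2$ and $W_1(\beta,\beta_\star)\le\delta^2$.
Then every $\delta$-run for \eqref{eq:gw} started at $\Gamma_0=0$ satisfies
\[
 T\ge c\,\delta^{-\nu},
\]
and no plan $\widehat\pi_t$ with $t\le c\,\delta^{-\nu}$ is $\delta$-critical.
For $d=1$, the same holds with $\nu=1$.
\end{theorem}

For $d=3$ and $a>1/2$, a small $\eta$ gives $\nu=2$, so the rate of \cite{source} is attained up to a constant.
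For $d=2$ and $a=1$, we get $\nu=2-\eta$.
Since the intermediate plans are not $\delta$-critical, changing the stopping test would not help.

The theorem applies in particular to uniform clouds of $n=\delta^{-O(1)}$ distinct points.
To obtain them, round the supports to a grid whose mesh is a small multiple of $\delta^2$ and the weights to multiples of $1/n$.
Then separate repeated points, recenter and shrink slightly.
One may also keep $\beta=\beta_\star$ and $d'=1$, in which case $\Gamma$ has only $d$ entries.

\section{Gromov--Wasserstein Problems with a Prescribed Landscape}
\label{sec:landscape}

A coupling of a normalized $\alpha$ with $\beta_\star$ is described by the probability $p(x)$ of sending $x$ to $e_1/4$, subject to $\int p\diff\alpha=3/4$.
Given $x$, the mean of $y$ is $(p-\frac34)e_1$ and the mean of $|y|^2$ is $\frac9{16}-\frac p2$.
Set
\[
 z:=\sqrt8\,\Gamma e_1,\qquad q_z(x):=\scal{x,z}-|x|^2+\tfrac14 .
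\]
Up to a constant, $-Q_\Gamma$ equals $\int\bigl(pq_z-\varepsilon p\log p-\varepsilon(1-p)\log(1-p)\bigr)\diff\alpha$.
Dualizing the single constraint on $p$ gives
\begin{equation}\label{eq:psi}
 \Psi(\Gamma)=\psi(z)+\cst,\qquad
 \psi(z):=\min_{\lambda\in\R}\;\int\ell_\varepsilon(q_z-\lambda)\diff\alpha+\tfrac34\lambda,
\end{equation}
where $\ell_\varepsilon(u):=\varepsilon\log(1+e^{u/\varepsilon})$ and $\ell_0(u):=\max(u,0)$.
When $d'=1$, the landscape is $\frac1{16}|z|^2-\psi(z)$ up to a constant.
Our first tool prescribes it near the origin.

\begin{proposition}[Realization]\label{prop:realize}
For every $d\ge1$ there are $\rho\in(0,\frac1{16}]$ and constants $(C_J)_{J\ge1}$ with the following property.
Let $J\ge1$ be an integer, let $\varepsilon\in[0,1]$, and let $F$ be a real Schwartz function with $[F]_2\le\rho$.
Then there are a normalized $\alpha$ and $c_F\in\R$ such that
\[
 \Bigl|\tfrac1{16}|z|^2-\psi(z)-F(z)-c_F\Bigr|\le C_J\,\varepsilon^J\bigl(1+[F]_{J+2}\bigr)\qquad\text{for all }|z|\le\rho .
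\]
In particular, the representation is exact for $\varepsilon=0$.
\end{proposition}

Functions of finite Fourier norm are superpositions of ridge functions, as observed by Barron \cite{barron} and Breiman \cite{breiman}.
The obstacle here is the marginal constraint, which couples the ridges through $\lambda$.
We remove it by placing source points in pairs $x$ and $-x/(4|x|^2)$.
For every $z$, the function $q_z$ has opposite signs at these two points.
When $\varepsilon=0$, each pair therefore sends exactly one point to each target, and $\lambda=0$ remains optimal.

\paragraph{Long valleys.}
Let $\gamma:\R\to\R^d$ be a smooth, properly embedded curve with unit speed.
We say that $\gamma$ has a \emph{regular $r$-tube} if $|\gamma''|\le1/(2r)$ and every $z$ with $\dist(z,\gamma)<r$ has a unique nearest point $\gamma(s(z))$.
On this tube, put $\mathbf n(z):=z-\gamma(s(z))$ and $v:=|\mathbf n|^2$.
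By the implicit function theorem, $s$ and $v$ are smooth, with
\begin{equation}\label{eq:tube}
 \nabla v=2\mathbf n,\qquad \nabla s=\frac{\gamma'(s)}{1-\scal{\mathbf n,\gamma''(s)}}\perp\mathbf n,\qquad \tfrac23\le|\nabla s|\le2 .
\end{equation}
The function $3v/r-s$ is a valley whose floor follows $\gamma$ with unit slope.
Any extension of a piece of length $L$ of this valley has Fourier norm at least $L/2$.
Our second tool attains this order within a bounded region, as soon as $d\ge3$.

\begin{proposition}[Long valleys of small norm]\label{prop:valley}
Let $d\ge2$ and $\eta,\rho\in(0,1)$.
There are constants $c>0$ and $(C_k)_{k\ge2}$ such that, for every $L\ge1$, there exist a curve $\gamma$, a radius $r$ and a function $f\in C_c^\infty(\R^d)$ satisfying:
\begin{enumerate}
 \item[\rm(i)] $\gamma(0)=0$, and $|\gamma(s)|\le\rho/4$ for $|s|\le L$;
 \item[\rm(ii)] $\gamma$ has a regular $r$-tube, and $cL^{-1/(d-1-\eta)}\le r\le\rho/4$;
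 \item[\rm(iii)] $f=3v/r-s+\cst$ at the points of this tube with $|z|\le\rho$;
 \item[\rm(iv)] for all $k\ge2$, $[f]_k\le C_kr^{2-k}L$ if $d\ge3$, and $[f]_k\le C_kr^{2-k}L^{1+\eta}$ if $d=2$.
\end{enumerate}
\end{proposition}

The curve is a finite stage of a self-similar arc, in the manner of Whitney's function that is not constant on a connected critical set \cite{whitney}.
Bounding second derivatives would not be enough for Proposition~\ref{prop:realize}.
We therefore place the copies on a product grid, without rotating them.
The Fourier transform of each generation then contains a product of Dirichlet kernels, whose mean modulus is small.
This estimate is familiar from the study of integers with restricted digits \cite{maynard}.

Theorem~\ref{thm:lower} follows by taking $F$ proportional to $\delta f$: the run follows the valley with steps of order $\delta$, for about $L/\delta$ iterations.
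Letting $L$ tend to infinity brings Whitney's phenomenon into GW.

\begin{theorem}[A continuum of critical values]\label{thm:sard}
Let $d=3$, $d'=1$ and $\varepsilon=0$.
There are a normalized $\alpha$ and a weakly compact, connected set of critical plans in $\Pi(\alpha,\beta_\star)$ on which $\Engy$ is not constant.
In particular, the critical values of $\Engy$ contain an interval of positive length.
\end{theorem}

In this theorem, a critical plan is one that minimizes the linearization of $\Engy$ at that plan.
The statement thus concerns the GW energy itself, independently of any solver.

\section{Faster Rates with Few Parameters}
\label{sec:upper}

A long valley needs room to fold, and entropy limits how narrow it can be.
The next theorem quantifies both restrictions.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $B$ take values in $\R^D$, and consider a $\delta$-run that stays in the ball $\norm\Gamma\le R$.
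For any $A$ and $\Reg$, and with an absolute constant $C$, we have $T\le C(R/\delta)^2$. Moreover:
\begin{enumerate}
 \item[\rm(i)] If $D=1$, then $T\le CR/\delta$.
 \item[\rm(ii)] If $D=2$, then $T\le C(R/\delta)^2/\log(2+R/\delta)$.
 \item[\rm(iii)] Let $A=0$, $\norm{B(x,y)}\le R$ and
 $\Reg(\pi)=\iota_{\Pi(\alpha,\beta)}(\pi)+\int c_0\diff\pi+\varepsilon\,\KL(\pi\Vert\alpha\otimes\beta)$,
 where $c_0$ is continuous, $\alpha$ and $\beta$ are probability measures, and $\beta$ is supported on at most $M$ points.
 Then, for $\varepsilon,\delta\in(0,1]$ and $\eta>0$,
 \[
  T\le C(D,M,R,\eta)\;\varepsilon^{1-D}\,\delta^{-1-\eta}.
 \]
\end{enumerate}
\end{theorem}

Part (ii) shows that three parameters are necessary for the rate $\delta^{-2}$.
It is a quantitative relative of the planar Sard-type theorems of \cite{besicovitch,pavlica}.
Part (iii) uses Yomdin's method of polynomial approximation \cite{yomdin}.
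Its factor $\varepsilon^{1-D}$ is the length of a tube of width $\varepsilon$ that fills a ball.
Together with Theorem~\ref{thm:lower} for $d=D$, $d'=1$ and $\beta=\beta_\star$, it gives the exact exponent.

\begin{corollary}\label{cor:exponent}
Fix $D\ge1$, $M\ge2$, $R\ge\sqrt8$ and $a\in(0,1]$.
Over the problems and runs of Theorem~\ref{thm:upper}(iii) with $\varepsilon=\delta^a$, the largest value of $T$ is
\[
 \delta^{-\min\{2,\;1+a(D-1)\}+o(1)}\qquad\text{as }\delta\to0 .
\]
\end{corollary}

\begin{table}[h]
\centering
\caption{Worst-case length of a bounded run with $D$ parameters. The lower bounds are GW problems with $0\le\varepsilon\le\delta$. The upper bounds hold for every $A$ and $\Reg$.}
\medskip
\begin{tabular}{lll}
\toprule
Parameters & Lower bound & Upper bound\\
\midrule
$D=1$ & $\Omega(\delta^{-1})$ & $O(\delta^{-1})$\\
$D=2$ & $\Omega(\delta^{-2+\eta})$ for every $\eta>0$ & $O(\delta^{-2}/\log(1/\delta))$\\
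$D\ge3$ & $\Omega(\delta^{-2})$ & $O(\delta^{-2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A small registration variable makes each iteration of the dual method cheap, but from three parameters on it does not reduce their worst-case number.
Our lower bounds concern this iteration, for balanced GW with the factorization \eqref{eq:gw}.
They do not cover the unbalanced problem, and they leave room for methods that do not follow the descent path, which are known to help in low dimension \cite{bubeck}.
Two questions remain open: the exact order in the plane beyond its exponent, and whether Theorem~\ref{thm:upper}(iii) holds for GW with a constant independent of the number of target points.

\appendix

\section{Proofs of the Lower Bounds}

\subsection{Realization: proof of Proposition~\ref{prop:realize}}

Assume first that $\varepsilon>0$.
Write $\psi_\star(z):=\frac1{16}|z|^2-F(z)$ and $\zeta:=\varepsilon^J(1+[F]_{J+2})$.
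Implied constants depend only on $d$, $J$ and $\rho$. The radius $\rho\le1/16$ will be chosen in terms of $d$ alone.

\paragraph{Ridge decomposition.}
Let $\varphi_\xi$ be the argument of $\widehat F(\xi)$. Then
\[
 \nabla^2\psi_\star(z)=\Sigma+\int\xi\xi^\top\bigl(2+\cos(\scal{\xi,z}+\varphi_\xi)\bigr)|\widehat F(\xi)|\diff\xi,
 \qquad \Sigma:=\tfrac18I-2\int\xi\xi^\top|\widehat F(\xi)|\diff\xi\succeq0 .
\]
Put $w_{K,\varphi}(h):=2+\cos(Kh+\varphi)$ and note that $w_{0,\pi}=1$.
Diagonalizing $\Sigma$, we obtain a positive measure $\omega$ on triples $(\theta,K,\varphi)$, with $|\theta|=1$ and $K\ge0$, such that
\begin{equation}\label{eq:ridge}
 \nabla^2\psi_\star(z)=\int\theta\theta^\top w_{K,\varphi}(\scal{\theta,z})\diff\omega,\qquad
 \int\diff\omega\le\frac d8,\qquad \int(1+K)^J\diff\omega\le\frac d8+[F]_{J+2}.
\end{equation}

\paragraph{One ridge.}
Fix $(\theta,K,\varphi)$, and write $w=w_{K,\varphi}$ and $\vartheta=\varepsilon(1+K)$.
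For $h\in I:=[-2\rho,2\rho]$, let
\[
 x_\pm(h):=\tfrac12\bigl(h\pm\sqrt{1+h^2}\bigr).
\]
These are the roots of $x^2-hx-\frac14$, and $\frac14\le\pm x_\pm\le\frac34$. Consequently,
\[
 q_z\bigl(x_\pm(h)\theta\bigr)=x_\pm(h)\,\bigl(\scal{\theta,z}-h\bigr).
\]
Given densities $\mathbf w=(w_+,w_-)^\top$ on $I$, place the mass $w_\pm(h)\diff h$ at the point $x_\pm(h)\theta$.
The integrals of $\ell_\varepsilon'(q_z)$ and $\ell_\varepsilon(q_z)$ against this measure are functions $m(t)$ and $P(t)$ of $t=\scal{\theta,z}$.
Let $\sigma:=\ell_1''$ be the logistic density. Differentiating and substituting $h=t-\varepsilon u$ gives
\begin{equation}\label{eq:kernel}
 \begin{pmatrix}m'(t)\\P''(t)\end{pmatrix}
 =\int_{t-\varepsilon u\in I}\mathbf G(t-\varepsilon u,u)\,\mathbf w(t-\varepsilon u)\diff u,
 \qquad
 \mathbf G(h,u):=\begin{pmatrix}x_+\sigma(x_+u)&x_-\sigma(x_-u)\\x_+^2\sigma(x_+u)&x_-^2\sigma(x_-u)\end{pmatrix},
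\end{equation}
where $x_\pm=x_\pm(h)$.
We claim that there are densities $0\le w_\pm\le4$ for which
\begin{equation}\label{eq:oneridge}
 |m'(t)|+|P''(t)-w(t)|=O(\vartheta^J)\qquad\text{for }|t|\le\rho .
\end{equation}

Each $h$-derivative of $\mathbf G$ is $O(e^{-|u|/5})$, so the matrices $\mathbf M_j(h):=\int\frac{(-u)^j}{j!}\mathbf G(h,u)\diff u$ are smooth on $I$.
The first one is
\[
 \mathbf M_0=\begin{pmatrix}1&-1\\x_+&-x_-\end{pmatrix},\qquad\det\mathbf M_0=\sqrt{1+h^2}.
\]
Define
\[
 \mathbf w_0:=\mathbf M_0^{-1}\begin{pmatrix}0\\w\end{pmatrix}=\frac{w}{\sqrt{1+h^2}}\begin{pmatrix}1\\1\end{pmatrix},
 \qquad
 \mathbf w_n:=-\mathbf M_0^{-1}\sum_{j=1}^n\partial_h^j(\mathbf M_j\mathbf w_{n-j}).
\]
By induction, $|\partial_h^i\mathbf w_n|\le C_{i,n}(1+K)^{n+i}$.
Hence there is $\vartheta_J\in(0,1]$ such that, for $\vartheta\le\vartheta_J$, the entries of $\mathbf w:=\sum_{n<J}\varepsilon^n\mathbf w_n$ are within $1/2$ of those of $\mathbf w_0$.
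They then lie in $[0,4]$, and $|\partial_h^i\mathbf w|=O((1+K)^i)$ for $i\le J$.

In \eqref{eq:kernel}, expand $h\mapsto\mathbf G(h,u)\mathbf w(h)$ to order $J-1$ at $h=t$.
The remainder integrates to $O(\vartheta^J)$.
Extending the integral of the Taylor polynomial to all $u\in\R$ only adds values $|u|\ge\rho/\varepsilon$, at a cost $O(\varepsilon^J)$.
Thus \eqref{eq:kernel} equals
\[
 \sum_{j,n<J}\varepsilon^{j+n}\,\partial_h^j(\mathbf M_j\mathbf w_n)(t)+O(\vartheta^J).
\]
The term $j=n=0$ is $(0,w)^\top$.
The terms with $1\le j+n<J$ cancel by the recursion, and the others are $O(\vartheta^J)$.
This proves \eqref{eq:oneridge} for $\vartheta\le\vartheta_J$.
For $\vartheta>\vartheta_J$, take $\mathbf w=0$; the error is then at most $3=O(\vartheta^J)$.

\paragraph{Assembling the source.}
These densities depend measurably on $(K,\varphi)$.
Let $\alpha_0$ be the integral of the corresponding measures against $\omega$.
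It is supported in the ball of radius $3/4$, and its mass $\mu$ is at most $4d\rho$.
Put $G_0(z):=\int\ell_\varepsilon(q_z)\diff\alpha_0$ and $m_0(z):=\int\ell'_\varepsilon(q_z)\diff\alpha_0$.
By \eqref{eq:ridge} and \eqref{eq:oneridge},
\[
 \nabla^2G_0=\nabla^2\psi_\star+O(\zeta)\quad\text{and}\quad\nabla m_0=O(\zeta)\qquad\text{for }|z|\le\rho .
\]
We complete $\alpha_0$ to a probability measure $\alpha$ with three atoms.
The first has mass $m_{\rm in}:=\frac34-m_0(0)$ and position
\[
 x_{\rm in}:=\bigl(\nabla\psi_\star(0)-\nabla G_0(0)\bigr)/m_{\rm in}.
\]
The remaining mass is at least $\frac14-\mu$.
Split it equally between the points $x_{\rm out}\pm\frac34e_1$, choosing $x_{\rm out}$ so that $\alpha$ has mean zero.

We have $0\le m_0(0)\le\mu$, $|\nabla G_0(0)|\le\mu$ and $|\nabla\psi_\star(0)|\le\rho$.
For small $d\rho$, both $|x_{\rm in}|$ and $|x_{\rm out}|$ are therefore at most an absolute constant times $d\rho$.
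We fix $\rho=\rho(d)$ so small that $\alpha$ is normalized and that
\[
 q_z(x_{\rm in})\ge\tfrac18,\qquad q_z(x_{\rm out}\pm\tfrac34e_1)\le-\tfrac18\qquad\text{for }|z|\le\rho .
\]
Up to $O(e^{-1/(8\varepsilon)})=O(\varepsilon^J)$, the three atoms add $m_{\rm in}q_z(x_{\rm in})$ to $G_0$ and $m_{\rm in}$ to $m_0$.
By the choice of $x_{\rm in}$ and $m_{\rm in}$, it follows that
\[
 \int\ell_\varepsilon(q_z)\diff\alpha=\psi_\star(z)+\cst+O(\zeta),\qquad
 \int\ell_\varepsilon'(q_z)\diff\alpha=\tfrac34+O(\zeta)\qquad\text{for }|z|\le\rho .
\]
The convex function of $\lambda$ in \eqref{eq:psi} thus has slope $O(\zeta)$ at $0$.
Its minimizer satisfies $|\lambda|\le\sup_{|x|\le1}|q_z(x)|+\varepsilon\log3\le4$.
Its minimum is therefore within $O(\zeta)$ of its value at $0$, which proves the proposition for $\varepsilon>0$.

Finally, \eqref{eq:psi} shows that $\psi(z)$ is Lipschitz in $\varepsilon$, and in $\alpha$ for $W_1$, uniformly over $|z|\le\rho$.
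A weak limit point of the measures above as $\varepsilon\to0$ settles the case $\varepsilon=0$. \qed

\subsection{Long valleys: proof of Proposition~\ref{prop:valley}}

For an integer $n\ge32$, put
\[
 b:=16n,\qquad N:=n^d,\qquad \kappa:=(2+\log b)^d,\qquad q:=b^2\kappa/N .
\]
Note that $N/b\ge2$.
Fix $n$ so large that $N/b\ge b^{d-1-\eta}$, that $q\le\frac12$ if $d\ge3$, and that $2\le q\le(N/b)^\eta$ if $d=2$.
Constants below may depend on $n$, but not on the depth $m$ or the level $l$.

\paragraph{The curves.}
Let $\Omega:=[-1,1]^d$ and $S_j(z):=c_j+z/b$, where $c_1,\dots,c_N$ enumerate the grid $\frac8b\{0,\dots,n-1\}^d$.
The cubes $S_j(3\Omega)$ are disjoint and lie in the interior of $\Omega$.
Let $\gamma_0$ be the axis $\R e_1$, oriented by $e_1$.
Choose a smooth embedded oriented curve $\gamma_1$ such that:
\begin{itemize}
 \item $\gamma_1$ coincides with $\gamma_0$ outside $\Omega$;
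 \item $\gamma_1$ meets each cube $S_j(3\Omega)$ exactly in the segment $S_j(\gamma_0\cap3\Omega)$, which it traverses in the direction $e_1$.
\end{itemize}
Such a curve runs through each row of cubes from left to right, and returns through the gaps between rows.
Number the cubes in the order of their visit.

Define $\gamma_{m+1}$ by replacing each segment $\gamma_1\cap S_j(\Omega)$ with $S_j(\gamma_m\cap\Omega)$.
By induction, every $\gamma_m$ is smooth, embedded and equal to $\gamma_0$ outside $\Omega$.
In particular, $\gamma_{m+1}$ coincides with $S_j(\gamma_m)$ throughout $S_j(3\Omega)$.
The arc $\gamma_m\cap\Omega$ has length $2+\Delta_m$, where $\Delta_0=0$, $\Delta_1>0$ and
\begin{equation}\label{eq:length}
 \Delta_{m+1}=\Delta_1+(N/b)\Delta_m,\qquad\text{so that}\qquad\Delta_m\asymp(N/b)^m\quad(m\ge1).
\end{equation}

Choose $r_0\in(0,\frac14]$ such that $\gamma_1$ has a regular $(2r_0/b)$-tube.
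Set $r_m:=r_0b^{-m}$ and $U_m:=\{z:\dist(z,\gamma_m)<r_m\}$.
We show by induction that $\gamma_m$ has a regular $r_m$-tube.
We denote its coordinates by $s_m$ and $v_m$, with $s_m(z)=z_1$ far to the left.
The curvature bound follows by scaling.
For uniqueness of the nearest point, let $z\in U_{m+1}$, note that $r_{m+1}<1/b$, and distinguish two cases.

\emph{Case A: $z$ lies in no $S_j(2\Omega)$.}
The curves $\gamma_{m+1}$ and $\gamma_1$ agree within distance $1/b$ of $z$.
Hence $z\in U_1$, and the nearest point is unique.
If $i$ cubes precede this point on $\gamma_1$, then
\begin{equation}\label{eq:caseA}
 v_{m+1}(z)=v_1(z),\qquad s_{m+1}(z)=s_1(z)+i\Delta_m/b .
\end{equation}

\emph{Case B: $z=S_j(u)$ with $u\in2\Omega$.}
The curves $\gamma_{m+1}$ and $S_j(\gamma_m)$ agree within distance $1/b$ of $z$.
Hence $u\in U_m$, the nearest point is unique, and
\begin{equation}\label{eq:caseB}
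 v_{m+1}(z)=v_m(u)/b^2,\qquad s_{m+1}(z)=s_1(c_j)+(j-1)\Delta_m/b+s_m(u)/b .
\end{equation}

\paragraph{Three generators.}
Write $z=(z_1,z_\perp)$, and fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$.
Let $O$ be the union of the $2r_1$-tube of $\gamma_1$ and the interiors of the cubes $S_j(\frac52\Omega)$.
On the tube, set $\bar v:=v_1$ and $\bar s:=s_1$.
At a point $S_j(u)$ of one of these cubes, set $\bar v:=|u_\perp|^2/b^2$ and $\bar s:=s_1(c_j)+u_1/b$.
The two definitions agree on overlaps, because $2r_1\le1/(2b)$ and $\gamma_1$ is straight in $S_j(3\Omega)$.
Put also
\[
 \bar\chi:=\sum_{j=1}^N\chi\bigl(b(\bar s-s_1(c_j))\bigr).
\]
This function equals $i$ in Case A, and $j-1+\chi(u_1)$ in Case B.

The three functions
\[
 \bar v-|z_\perp|^2,\qquad \bar s-z_1-\Delta_1\chi(z_1),\qquad \bar\chi-N\chi(z_1)
\]
are smooth on $O$ and vanish on $O\setminus\frac32\Omega$.
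Multiply them by a smooth cutoff supported in $O$ and equal to $1$ on $\overline{U_1}\cup\bigcup_jS_j(2\Omega)$.
This gives functions $\phi_1,\phi_2,\phi_3\in C_c^\infty(\R^d)$ supported in $2\Omega$.
Starting from $V_0=H_0=0$, define
\[
 V_{m+1}:=\phi_1+\frac1{b^2}\sum_jV_m\circ S_j^{-1},\qquad
 H_{m+1}:=\phi_2+\frac{\Delta_m}b\,\phi_3+\frac1b\sum_jH_m\circ S_j^{-1}.
\]
These functions are supported in $2\Omega$. We claim that
\begin{equation}\label{eq:extension}
 v_m=|z_\perp|^2+V_m,\qquad s_m=z_1+\Delta_m\chi(z_1)+H_m\qquad\text{on }U_m .
\end{equation}
This is clear for $m=0$.
By \eqref{eq:length}, the right-hand sides at depth $m+1$ are equal on $U_{m+1}$ to
\[
 \bar v+\frac1{b^2}\sum_jV_m\circ S_j^{-1}\qquad\text{and}\qquad
 \bar s+\frac{\Delta_m}b\,\bar\chi+\frac1b\sum_jH_m\circ S_j^{-1}.
\]
In Case A both sums vanish, and we recover \eqref{eq:caseA}.
In Case B only the $j$-th terms remain, and the induction hypothesis at $u$ gives \eqref{eq:caseB}.
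This proves \eqref{eq:extension}.

\paragraph{Fourier norms.}
For $\phi\in C_c^\infty(\R^d)$, let $\phi^{(l)}$ be the sum of $\phi\circ(S_{j_1}\circ\dots\circ S_{j_l})^{-1}$ over all $N^l$ words of length $l$.
The next lemma replaces the factor $N^l$ of the triangle inequality by $\kappa^l$.

\begin{lemma}\label{lem:riesz}
For all $k,l\ge0$, we have $[\phi^{(l)}]_k\le C_{\phi,k}\,b^{kl}\kappa^l$.
\end{lemma}

\begin{proof}
Let $\mathcal D(t):=\sum_{j=0}^{n-1}e^{-ijt}$ and $\mathcal D_l(t):=\prod_{p=0}^{l-1}\mathcal D(b^pt)$.
The function $\phi^{(l)}$ is the sum of $\phi\bigl(b^lz-8\sum_{p<l}b^p\mathbf j_p\bigr)$ over all digit vectors $\mathbf j_p\in\{0,\dots,n-1\}^d$. Therefore
\begin{equation}\label{eq:fourier}
 \phi^{(l)}(z)=\int\widehat\phi(\xi)\prod_{p=1}^d\mathcal D_l(8\xi_p)\;e^{ib^l\scal{\xi,z}}\diff\xi .
\end{equation}
Since $|\mathcal D(t)|\le\min\{n,\pi/\dist(t,2\pi\mathbb Z)\}$, we have, for every real $u$,
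\[
 \frac1b\sum_{j=0}^{b-1}\Bigl|\mathcal D\Bigl(\frac{u+2\pi j}b\Bigr)\Bigr|\le\frac{2n}b+\sum_{1\le j\le b/2}\frac1j\le2+\log b .
\]
Use $\mathcal D_l(t)=\mathcal D(t)\mathcal D_{l-1}(bt)$ and substitute $u=bt$.
By induction, the mean of $|\mathcal D_l|$ over a period is at most $(2+\log b)^l$.
The modulus of the product in \eqref{eq:fourier} thus has mean at most $\kappa^l$ on each cube of a grid of side $\pi/4$.
The suprema of $(1+|\xi|)^k|\widehat\phi(\xi)|$ over these cubes are summable.
The dilation by $b^l$ multiplies the norm by at most $b^{kl}$.
\end{proof}

Unrolling the recursions gives
\[
 V_m=\sum_{l<m}b^{-2l}\phi_1^{(l)},\qquad
 H_m=\sum_{l<m}b^{-l}\Bigl(\phi_2^{(l)}+\frac{\Delta_{m-1-l}}b\,\phi_3^{(l)}\Bigr).
\]
For $k\ge2$, Lemma~\ref{lem:riesz}, \eqref{eq:length} and the identity $b\kappa=(N/b)q$ yield
\[
 \frac{[V_m]_k}{r_m}\le C_k\,b^{(k-2)m}(N/b)^mq^m,\qquad
 [H_m]_k\le C_k\,b^{(k-2)m}(N/b)^m\sum_{l<m}q^l .
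\]
Fix $\chi_0\in C_c^\infty(\R^d)$ equal to $1$ on the ball of radius $9\sqrt d$, and define
\[
 f_m:=\chi_0\cdot\Bigl(\frac{3|z_\perp|^2}{r_m}-z_1-\Delta_m\chi(z_1)\Bigr)+\frac{3V_m}{r_m}-H_m .
\]
By \eqref{eq:extension}, $f_m=3v_m/r_m-s_m$ on the part of $U_m$ inside that ball.
The first term has norm at most $C_k(b^m+(N/b)^m)$, so
\begin{equation}\label{eq:fm}
 [f_m]_k\le C_k\,r_m^{2-k}(N/b)^m\sum_{l\le m}q^l .
\end{equation}

\paragraph{Rescaling.}
Put $\tau:=\rho/(8\sqrt d)$, and take the least $m\ge1$ such that $\tau\Delta_m\ge2L$. Then $(N/b)^m\asymp L$.
Let $z_*$ be the arclength midpoint of $\gamma_m\cap\Omega$, and set
\[
 \gamma:=\tau(\gamma_m-z_*),\qquad r:=\tau r_m,\qquad f(z):=\tau f_m(z_*+z/\tau),
\]
with $\gamma$ parametrized by arclength from the origin.
Property (i) holds because $\tau\Omega$ has diameter $\rho/4$.
Property (ii) follows from $N/b\ge b^{d-1-\eta}$, and (iii) from the choice of $\chi_0$.
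The sum in \eqref{eq:fm} is at most $2$ if $d\ge3$, and at most $2q^m\le CL^\eta$ if $d=2$. This gives (iv). \qed

\subsection{Following the valley: proof of Theorem~\ref{thm:lower}}

Let $\rho$ be given by Proposition~\ref{prop:realize}.
We first show that an approximate transport solve performs an approximate gradient step on $F$.

\begin{lemma}\label{lem:step}
There is an absolute constant $C_\star\ge1$ with the following property.
Let $[F]_2\le\rho$, and suppose that the function \eqref{eq:psi} of a normalized $\alpha_\star$ is within $\delta^2$ of $\psi_\star+\cst$ on $|z|\le\rho$, where $\psi_\star=\frac1{16}|z|^2-F$.
Consider \eqref{eq:gw} for normalized $\alpha,\beta$ within $W_1$-distance $\delta^2$ of $\alpha_\star,\beta_\star$.
Let $\norm\Gamma\le\sqrt8$, and assume that $z=\sqrt8\,\Gamma e_1$ satisfies $|z|\le\rho/2$.
If $Q_\Gamma(\pi)\le\inf Q_\Gamma+\tau^2$ with $\delta\le\tau\le\rho/2$, then
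\[
 \bigl|\sqrt8\,B[\pi]e_1-z+8\nabla F(z)\bigr|\le C_\star\tau .
\]
\end{lemma}

\begin{proof}
We use the stability argument of \cite{eckstein}.
Given a coupling of $\alpha_\star$ and $\beta_\star$, move its two coordinates independently along $W_1$-optimal plans towards $\alpha$ and $\beta$.
By the data processing inequality, its divergence from the product of its marginals does not increase.
For $\norm{\Gamma'}\le4$, the function $\sqrt8\scal{x,\Gamma'y}+2|x|^2|y|^2$ is $16$-Lipschitz in each variable on the unit balls, so its integral changes by at most $32\delta^2$.
The same argument applies in the other direction.
The function $\Psi$ of $(\alpha,\beta)$ therefore satisfies
\[
 \bigl|\Psi(\Gamma')-\psi_\star(\sqrt8\,\Gamma'e_1)-\cst\bigr|\le33\delta^2
 \qquad\text{whenever }\norm{\Gamma'}\le4\text{ and }|\sqrt8\,\Gamma'e_1|\le\rho .
\]
Let $u$ be a unit vector and take $\Gamma'=\Gamma+\tau ue_1^\top/\sqrt8$.
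Testing $Q_{\Gamma'}$ at $\pi$ and using $\nabla^2\psi_\star\preceq I$, we get
\[
 \frac\tau{\sqrt8}\scal{B[\pi]e_1,u}-\tau^2\le\Psi(\Gamma')-\Psi(\Gamma)\le\tau\scal{\nabla\psi_\star(z),u}+\tau^2+66\delta^2 .
\]
Multiply by $8/\tau$ and maximize over $u$.
Since $8\nabla\psi_\star(z)=z-8\nabla F(z)$, the lemma holds with $C_\star=544$.
\end{proof}

\paragraph{Choice of parameters.}
Let $d\ge2$. Decreasing $\eta$ only strengthens the statement, so assume $\eta<a$; then $\nu>1$.
Put
\[
 g:=10C_\star^2\,\delta,\qquad L:=c_1\delta^{1-\nu},
\]
where $c_1\in(0,1]$ is fixed below. For small $\delta$ we have $L\ge1$.
Apply Proposition~\ref{prop:valley} with $\eta/2$ in place of $\eta$, and set $F:=gf/8$.

If $d\ge3$, then $\delta L\le c_1$.
If $d=2$, then $\nu-1\le1-\eta$, and so $\delta L^{1+\eta/2}\le c_1$.
In both cases $[F]_k\le C_k'c_1r^{2-k}$, with constants independent of $\delta$ and $c_1$.
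Fix $c_1$ such that $[F]_2\le\rho$.

Next, $r\ge c\,\delta^{a'}$, where
\[
 a':=\frac{a(d-1)-\eta}{d-1-\eta/2}<a\le1 .
\]
Hence $g\le r/12$ for small $\delta$.
Choose an integer $J$ with $J(a-a')>2$. Then
\[
 \varepsilon^J\bigl(1+[F]_{J+2}\bigr)=O\bigl((\varepsilon/r)^J\bigr)=o(\delta^2).
\]
For small $\delta$, Proposition~\ref{prop:realize} thus provides a measure $\alpha_\star$ satisfying the hypothesis of Lemma~\ref{lem:step}.

If $d=1$, take instead $\gamma(s)=s$, $L=r=\rho/4$, and a fixed $f\in C_c^\infty(\R)$ equal to $-z$ on $[-\rho,\rho]$.
With $F=gf/8$ and $Ja>2$, the same conclusions hold.

\paragraph{The run stays in the tube.}
Write $z_t:=\sqrt8\,\Gamma_te_1$. We prove by induction that, for all $t\le L/(12g)$, the run reaches iteration $t$ and
\begin{equation}\label{eq:induction}
 \dist(z_t,\gamma)\le r/2,\qquad |s(z_t)|\le12gt .
\end{equation}
This holds for $t=0$, since $z_0=0=\gamma(0)$.
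Assume it for some $t\le L/(12g)$. Then $|z_t|\le\rho/2$, and Lemma~\ref{lem:step} with $\tau=\delta$ gives
\[
 z_{t+1}=z_t+g\nabla s(z_t)-\frac{6g}r\,\mathbf n(z_t)+\mathbf e_t,\qquad|\mathbf e_t|\le g/10 .
\]
By \eqref{eq:tube},
\[
 |z_{t+1}-\gamma(s(z_t))|\le\Bigl(1-\frac{6g}r\Bigr)\frac r2+2g+\frac g{10}\le\frac r2,
 \qquad\quad
 \frac g2\le|z_{t+1}-z_t|\le6g .
\]
The lower bound uses the orthogonality of $\nabla s$ and $\mathbf n$.
It implies $\norm{\Gamma_{t+1}-\Gamma_t}\ge g/(2\sqrt8)>\delta$, so the run continues.
Every point of the segment $[z_t,z_{t+1}]$ is within $3g\le r/4$ of an endpoint, and hence lies in the tube.
Therefore $|s(z_{t+1})-s(z_t)|\le12g$.
This completes the induction and proves that $T>L/(12g)$, which is a constant multiple of $\delta^{-\nu}$.

\paragraph{The intermediate plans are not $\delta$-critical.}
Suppose that $\widehat\pi_t$ is $\delta$-critical and $t+1\le L/(12g)$.
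In every iterate, the columns other than the first have total norm at most $\sqrt8\int|y_\perp|\diff\beta\le\sqrt8\,\delta^2$.
Hence $\norm{\Gamma_{t+2}-\Gamma_{t+1}}\le3g$ for small $\delta$.
Applying \eqref{eq:critical} with $\pi=\widehat\pi_{t+1}$ gives
\[
 Q_{\Gamma_{t+1}}(\widehat\pi_t)\le\inf Q_{\Gamma_{t+1}}+3g\delta+\delta^2/2\le\inf Q_{\Gamma_{t+1}}+4g\delta .
\]
Since $B[\widehat\pi_t]=\Gamma_{t+1}$, Lemma~\ref{lem:step} with $\tau=2\sqrt{g\delta}$ yields
\[
 |8\nabla F(z_{t+1})|\le2C_\star\sqrt{g\delta}=2g/\sqrt{10}.
\]
But \eqref{eq:tube} and \eqref{eq:induction} give $|8\nabla F(z_{t+1})|\ge2g/3$, a contradiction. \qed

\subsection{A continuum of critical values: proof of Theorem~\ref{thm:sard}}

Apply Proposition~\ref{prop:valley} with $d=3$, $\eta=1/2$ and the radius $\rho$ of Proposition~\ref{prop:realize}.
For each $L\ge1$, put $F_L:=\rho f/(C_2L)$ and $K_L:=\gamma([-L,L])$, where $C_2$ is the constant of property (iv).
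Then $[F_L]_2\le\rho$.
On $K_L$, the gradient of $F_L$ has norm $\rho/(C_2L)$, while the oscillation of $F_L$ is $2\rho/C_2$.
Let $\alpha_L$ realize $F_L$ exactly, as in Proposition~\ref{prop:realize} with $\varepsilon=0$.

The functions $F_L$ are bounded in $C^2$.
Along a subsequence $L\to\infty$, we therefore have $F_L\to F$ in $C^1$ on $|z|\le\rho$, $K_L\to K$ in Hausdorff distance, and $\alpha_L\to\alpha$ in $W_1$.
The set $K$ is compact, connected and contained in $|z|\le\rho/4$.
The gradient of $F$ vanishes on $K$, and the oscillation of $F$ on $K$ is $2\rho/C_2$.
Passing to the limit in \eqref{eq:psi}, the landscape of $(\alpha,\beta_\star)$ is
\[
 \Lambda(\Gamma)=F(\sqrt8\,\Gamma)+\cst\qquad\text{for }|\sqrt8\,\Gamma|\le\rho .
\]

Let $\Gamma\in K/\sqrt8$, so that $\Psi$ is differentiable at $\Gamma$ with gradient $\Gamma$.
For any minimizer $\pi$ of $Q_\Gamma$, the vector $B[\pi]$ is a subgradient of $\Psi$ at $\Gamma$, and so $B[\pi]=\Gamma$.
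Thus $\pi$ is critical, and $\Engy(\pi)=\Lambda(\Gamma)+\cst$.

Let $\mathcal C$ be the set of all critical plans with $B[\pi]\in K/\sqrt8$.
It is weakly closed in $\Pi(\alpha,\beta_\star)$, hence compact.
The continuous map $\pi\mapsto B[\pi]$ sends $\mathcal C$ onto the connected set $K/\sqrt8$.
Its fibers are the nonempty convex sets $\arg\min Q_\Gamma$.
It follows that $\mathcal C$ is connected, and $\Engy$ is not constant on it. \qed

\section{Proofs of the Upper Bounds}

\subsection{Grouping the steps: proof of the general bound and of Theorem~\ref{thm:upper}(i)}

Testing $Q_\Gamma$ at $\widehat\pi_t$ gives, for every $\Gamma$,
\begin{equation}\label{eq:major}
 \Lambda(\Gamma)\le\Lambda(\Gamma_t)+\scal{\Gamma_t-\Gamma_{t+1},\Gamma-\Gamma_t}+\tfrac12\norm{\Gamma-\Gamma_t}^2+\delta^2/4 .
\end{equation}
For $\Gamma=\Gamma_{t+1}$, this is the descent inequality of \cite{source}.
It shows that each step $t<T$ decreases $\Lambda$ by at least $\frac14\norm{\Gamma_{t+1}-\Gamma_t}^2$.

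For $\lambda\in\{\delta,2\delta,4\delta,\dots\}$ with $\lambda<2R$, let
\[
 I_\lambda:=\{t<T:\ \lambda<\norm{\Gamma_{t+1}-\Gamma_t}\le2\lambda\}.
\]
Then $T=\sum_\lambda|I_\lambda|$.
The values $\Lambda(\Gamma_t)$ for $t\in I_\lambda$ are $\lambda^2/4$-separated.
Moreover, \eqref{eq:major} implies
\begin{equation}\label{eq:flat}
 \Lambda(\Gamma)\le\Lambda(\Gamma_t)+\norm{\Gamma-\Gamma_t}^2+3\lambda^2\qquad\text{for all }t\in I_\lambda\text{ and all }\Gamma .
\end{equation}
Hence a set of diameter $u$ contains $\Gamma_t$ for at most $13+4u^2/\lambda^2$ indices $t\in I_\lambda$.
Taking $u=2R$ gives
\begin{equation}\label{eq:crude}
 |I_\lambda|\le C(R/\lambda)^2,
\end{equation}
and so $T\le C(R/\delta)^2$.
If $D=1$, covering $[-R,R]$ by intervals of length $\lambda$ gives $|I_\lambda|\le CR/\lambda$.
Summing over $\lambda$ proves (i). \qed

\subsection{Two parameters: proof of Theorem~\ref{thm:upper}(ii)}

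We show that
\begin{equation}\label{eq:planar}
 |I_\lambda|\le\frac{C(R/\lambda)^2}{\log(2+R/\lambda)} .
\end{equation}
Summing over $\lambda=2^i\delta$ then proves (ii), because $\log(2+R/\delta)\le(1+i)\log(2+R/\lambda)$.
By \eqref{eq:crude}, we may assume that $\lambda\le R$ and that $E:=\{\Gamma_t:t\in I_\lambda\}$ is not empty.

\paragraph{A scale with small perimeter.}
For each $r=2^j\lambda\in[\lambda,R]$, tile the plane by closed squares of side $r$.
Call a square occupied if it meets $E$, and empty otherwise.
Let $P_r$ be the number of grid edges separating an occupied square from an empty one.
At least $P_r/4$ empty squares border such an edge.
In each of them, the concentric square of side $r/2$ lies in the shell
\[
 \{z:\ r/4\le\dist(z,E)\le3r\}.
\]
This shell therefore has area at least $P_rr^2/16$.
All the shells lie in a disc of radius $4R$, and each point belongs to at most four of them.
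Thus $\sum_rP_rr^2\le CR^2$, and we can fix $r$ such that
\begin{equation}\label{eq:perimeter}
 P_rr^2\le CR^2/\log(2+R/\lambda).
\end{equation}

\paragraph{Short paths in each component.}
Let $Z$ be a connected component of the union of the occupied squares, and let $P(Z)$ be its number of boundary edges.
We claim that any two grid vertices of $Z$ are joined by a grid path in $Z$ with at most $2P(Z)$ edges.

Join them first by a horizontal segment followed by a vertical one.
This path has at most $P(Z)$ edges, since each row and each column spanned by $Z$ contributes a boundary edge.
Every excursion of the path outside $Z$ stays in one component of $\R^2\setminus Z$.
By unicoherence of the plane, a complementary component of a connected closed set has connected boundary.
We can therefore replace each excursion by a path in $\partial Z$.
Removing loops leaves a path that uses each original edge and each boundary edge at most once, which proves the claim.

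\paragraph{Counting values.}
To each vertex of such a path, attach a point of $E$ in an incident occupied square.
Consecutive points are within distance $4r$.
By \eqref{eq:flat}, their values of $\Lambda$ differ by at most $19r^2$.
Hence the oscillation of $\Lambda$ on $E\cap Z$ is at most $CP(Z)r^2$.
Since the values are $\lambda^2/4$-separated, $Z$ contains $\Gamma_t$ for at most $CP(Z)r^2/\lambda^2$ indices $t\in I_\lambda$.
As $\sum_ZP(Z)=P_r$, inequality \eqref{eq:perimeter} gives \eqref{eq:planar}. \qed

\subsection{Entropic smoothing: proof of Theorem~\ref{thm:upper}(iii)}

We use the following result of Yomdin \cite{yomdin}; see also \cite{yomdincomte}.

\begin{theorem}[Quantitative Sard theorem for polynomials]\label{thm:yomdin}
Let $P$ be a real polynomial of degree at most $k$ on $\R^D$, let $U$ be a ball of radius $r$, and let $\lambda>0$.
The set $\{P(z):z\in U,\ |\nabla P(z)|\le\lambda\}$ can be covered by $C(D,k)$ intervals of length $\lambda r$.
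\end{theorem}

\begin{lemma}\label{lem:smooth}
In the setting of Theorem~\ref{thm:upper}(iii), the function $\Psi$ is smooth, and $\norm{\nabla^k\Psi}\le C(D,M,R,k)\,\varepsilon^{1-k}$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Let $y_j$ be the atoms of $\beta$, with weights $\beta_j>0$.
The optimal plan sends $x$ to $y_j$ with probability
\[
 p_j(x)=\frac{e^{u_j(x)}}{\sum_ie^{u_i(x)}},\qquad
 u_j(x):=\frac{\scal{\Gamma,B(x,y_j)}-c_0(x,y_j)}\varepsilon+g_j .
\]
The potentials $g_j$ are determined by $g_1=0$ and $\int p_j\diff\alpha=\beta_j$.
The Jacobian of these equations is a graph Laplacian with positive weights $\int p_ip_j\diff\alpha$, so $g$ depends smoothly on $\Gamma$.
Moreover,
\begin{equation}\label{eq:gradPsi}
 \nabla\Psi(\Gamma)=\sum_j\int B(x,y_j)\,p_j(x)\diff\alpha(x).
\end{equation}

Restrict these functions to a line $\tau\mapsto\Gamma+\varepsilon\tau\theta$ with $\norm\theta=1$.
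We show by induction on $k\ge1$ that the $k$-th derivatives $g_j^{(k)}$ are bounded by $C(M,R,k)$.
Differentiating the identity $p_j'=\sum_ip_ip_j(u_j'-u_i')$ a further $k-1$ times gives
\[
 p_j^{(k)}=\sum_ip_ip_j\bigl(g_j^{(k)}-g_i^{(k)}+E_{ij}\bigr),\qquad E_{ij}(x)=-E_{ji}(x).
\]
Each ratio $p_i^{(l)}/p_i$ is a polynomial in the probabilities and in the derivatives of the $u_j$ of orders $1,\dots,l$.
By the induction hypothesis, $|E_{ij}|\le C'$ for some $C'=C'(M,R,k)$.

Suppose that the sorted values $g_j^{(k)}$ have a gap larger than $C'$, and let $\mathcal J$ be the set of indices above this gap.
Sum the identities $\int p_j^{(k)}\diff\alpha=0$ over $j\in\mathcal J$.
The terms with $i\in\mathcal J$ cancel by antisymmetry, and all the others are positive.
This contradiction shows that $|g_j^{(k)}|\le MC'$, completing the induction.
Thus all the derivatives $p_j^{(k)}$ are bounded.
The lemma follows from \eqref{eq:gradPsi} and polarization.
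\end{proof}

We now prove (iii). By (i), we may assume that $D\ge2$.
Choose $k\ge3$ with $(D-1)/(k-1)\le\eta$. Constants below depend on $D$, $M$, $R$ and $k$.
Fix $\lambda$ and put $r:=\varepsilon\lambda^{1/(k-1)}$, so that $r\le C$.
It suffices to show that
\begin{equation}\label{eq:entropic}
 |I_\lambda|\le Cr^{1-D}/\lambda,
\end{equation}
since these bounds sum to at most $C\varepsilon^{1-D}\delta^{-1-\eta}$.
If $r<\lambda$, then \eqref{eq:entropic} follows from \eqref{eq:crude}. Assume from now on that $r\ge\lambda$.

For $t\in I_\lambda$, let $\Gamma_t'$ maximize $\Gamma\mapsto\Lambda(\Gamma)-2\norm{\Gamma-\Gamma_t}^2$.
By \eqref{eq:flat}, a maximizer exists and satisfies
\begin{equation}\label{eq:nearcritical}
 \norm{\Gamma_t'-\Gamma_t}\le\sqrt3\,\lambda,\qquad
 \norm{\nabla\Lambda(\Gamma_t')}\le7\lambda,\qquad
 0\le\Lambda(\Gamma_t')-\Lambda(\Gamma_t)\le6\lambda^2 .
\end{equation}
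The points $\Gamma_t'$ lie in the ball of radius $5R$, which we cover by $Cr^{-D}$ balls of radius $r$.
On one such ball, let $P$ be the Taylor polynomial of $\Lambda$ of degree $k-1$ at the center.
Lemma~\ref{lem:smooth} gives
\[
 \norm{\nabla\Lambda-\nabla P}\le C(r/\varepsilon)^{k-1}=C\lambda,\qquad|\Lambda-P|\le Cr\lambda .
\]
By Theorem~\ref{thm:yomdin} and \eqref{eq:nearcritical}, the values $\Lambda(\Gamma_t)$ for which $\Gamma_t'$ lies in this ball are covered by $C$ intervals of length $r\lambda$.
They are $\lambda^2/4$-separated, so there are at most $Cr/\lambda$ of them.
Summing over the balls proves \eqref{eq:entropic}. \qed

\end{document}
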